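# A Short Proof That Orthogonal Matching Pursuit Exactly Reconstructs a Fixed Sparse Polynomial from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $g$ be a fixed $s$-sparse polynomial in a real orthonormal system of $n$ functions bounded by $K$, where $2\le s<n$, and let $p>0$. The main theorem of Huang, Feng and Wang states that orthogonal matching pursuit (OMP) reconstructs $g$ with probability at least $1-n^{-p}$ from $m>\frac83K^2(p+2)s^2\ln n$ independent noiseless samples drawn from the orthogonality measure. We give a short, nonasymptotic proof with the same constant. Convexity reduces the whole run of OMP to the positivity of finitely many scalar sample means, each with expectation one. No coherence estimate or matrix inverse is needed. The same event gives support recovery under bounded noise when the nonzero coefficients exceed a sample-dependent threshold.

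**Keywords:** bounded orthonormal system; orthogonal matching pursuit; sign vectors; Bernstein inequality; recovery guarantee

**MSC:** 41A10; 41A05; 94A20

## 1. Introduction

Let $\phi_1,\dots,\phi_n$ be real functions that are bounded by $K$ and orthonormal with respect to a probability measure $\omega$. The polynomial

$$g(x)=\sum_{j=1}^n c_j\phi_j(x)$$

is $s$-sparse if at most $s$ of its coefficients are nonzero. The problem is to find $\mathbf c=(c_j)$ from the values of $g$ at $m$ independent points with law $\omega$. We assume $2\le s<n$ throughout, which covers the range $2\le s\ll n$ of [1].

### 1.1. Recovery Conditions for Sparse Vectors

For a matrix with unit columns, the mutual coherence $\mu$ is the largest absolute inner product of two distinct columns. Tropp [2] expressed the success of OMP through a pseudo-inverse and deduced that $\mu<1/(2s-1)$ is sufficient. Noisy versions appear in [3,4].

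Dossal and Mallat, and Gribonval and Nielsen, gave a less restrictive condition in terms of absolute row sums of the Gram matrix. Its statement and its noisy extension can be found in [5, Propositions 2.2 and 3.2].

### 1.2. Recovery Guarantees for Sparse Polynomials

Kunis and Rauhut [6] combined Tropp's coherence condition with Bernstein's inequality to reconstruct sparse trigonometric polynomials from $O(s^2\ln n)$ samples. Rauhut [7] treated noisy samples, and Huang, Feng and Zheng [8] studied general bounded systems through the greedy selection ratio.

The main exact reconstruction theorem of Huang, Feng and Wang [1, Theorem 2] states that a given $s$-sparse polynomial is recovered with probability at least $1-n^{-p}$ when

$$m>\frac83K^2(p+2)s^2\ln n. \tag{1}$$

Their argument estimates the coherence, passes to the cumulative coherence, and then verifies Tropp's pseudo-inverse condition under $\mu<1/s$. It replaces the scaled column norms and an inverse Gram matrix by their limits as $m\to\infty$, without bounding the errors at the sample size (1). Using the classical condition $\mu<1/(2s-1)$ in that calculation would turn $s^2$ into $(2s-1)^2$.

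### 1.3. Contributions

We prove [1, Theorem 2] with its stated constant and probability, for all $2\le s<n$ and $p>0$ (Theorem 2 below). The observation is that OMP recovers every vector supported in a set $S$ as soon as all the functions

$$(\phi_j\pm\phi_k)\Big(\phi_j+\sum_{l\in S\setminus\{j\}}\pm\,\phi_l\Big),\qquad j\in S,\ k\notin S,$$

have positive sample mean. Each has expectation one, so a scalar tail estimate and a union bound complete the proof. The only result quoted in it is Bernstein's inequality.

The ingredients have precedents. Inspecting the largest coefficient of the residual is a standard device [3], [9, Chapter 5], and our deterministic condition is a signed form of the row-sum condition in [5]. Bernstein's inequality is applied to correlations with a fixed sparse vector in [6, Lemma 3.2] and [10, Lemma 2.4]. Bounding an exponential by a chord goes back to Hoeffding [11]. What we add is to estimate the competition between a correct and an incorrect index as one random variable at each sign vector, which is accurate enough to give (1).

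As in the statement of [1, Theorem 2], the polynomial is fixed before sampling. A guarantee for all supports at once follows with a different constant (Remark 1). The noisy statement [1, Theorem 4] does not hold as printed (Section 4.2). We prove a noisy guarantee under (1) with a different normalization and coefficient threshold, and we do not claim the threshold of [1].

Section 2 fixes the notation, Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. The Sampling Model

Let $x,x_1,\dots,x_m$ be independent points with law $\omega$, on any probability space. We assume

$$\mathbb E[\phi_j(x)\phi_k(x)]=\delta_{j,k},\qquad |\phi_j|\le K.$$

For a function $X$, write $\mathbb EX=\mathbb EX(x)$ and $\overline X=\frac1m\sum_{i=1}^mX(x_i)$. Let $\Phi=(\phi_j(x_i))\in\mathbb R^{m\times n}$, and let $A=\Phi/\sqrt m$ have columns $A_1,\dots,A_n$.

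### 2.2. Orthogonal Matching Pursuit

Given $A$, data $\mathbf y$ and a tolerance $\varepsilon\ge0$, OMP starts from $T=\emptyset$, $\mathbf a=\mathbf 0$ and $\mathbf r=\mathbf y$. While $\|\mathbf r\|_2>\varepsilon$, it repeats two steps:

1. Add to $T$ an index $j$ that maximizes $|\langle A_j,\mathbf r\rangle|$, breaking ties arbitrarily.
2. Let $\mathbf a$ minimize $\|\mathbf y-A\mathbf a\|_2$ among vectors supported in $T$, and set $\mathbf r=\mathbf y-A\mathbf a$.

The output is $\mathbf a$. The residual is always orthogonal to the columns indexed by $T$. For noiseless data we take $\varepsilon=0$, and the runs on $(\Phi,\Phi\mathbf c)$ and $(A,A\mathbf c)$ then give the same iterates $\mathbf a$.

### 2.3. The Selection Margin

Fix $S\subset\{1,\dots,n\}$ with $|S|=s$.

**Definition 1.** A *test* is a triple $(j,k,\sigma)$, where $j\in S$, $k\notin S$, and $\sigma\in\mathbb R^n$ has entries $\pm1$ on $S$, vanishes off $S$, and satisfies $\sigma_j=1$. Its *margin* is

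$$\gamma_{j,k,\sigma}=\langle A_j,A\sigma\rangle-|\langle A_k,A\sigma\rangle|.$$

There are $s(n-s)2^{s-1}$ tests. We write $\gamma$ for the smallest of their margins.

### 2.4. Bernstein Inequality

We use the form with an uncentered second moment [12, Theorem 2.9 and (2.10)].

**Proposition 1.** *If $|X|\le M$ and $\mathbb EX^2\le v$, then for every $t>0$,*

$$\operatorname{Prob}\big(\overline X\le\mathbb EX-t\big)\le\exp\Big(-\frac{mt^2}{2v+2Mt/3}\Big).$$

## 3. The Recovery Guarantee and the Reconstruction Error

### 3.1. The Estimate for One Margin

Put

$$q=\exp\Big(-\frac{3m}{16K^2s^2}\Big).$$

**Lemma 1.** *If $q\le1/(s+1)$, then every test satisfies $\operatorname{Prob}(\gamma_{j,k,\sigma}\le0)\le2^{3-s}q^2$.*

**Proof.** Let $f=\sum_{l\in S}\sigma_l\phi_l$ and $X_\pm=(\phi_j\pm\phi_k)f$, so that $\gamma_{j,k,\sigma}=\min(\overline{X_+},\overline{X_-})$. We have $|f|\le sK$ and $\mathbb Ef^2=s$, and

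$$\mathbb EX_\pm=1,\qquad |X_\pm|\le2sK^2,\qquad \mathbb EX_+^2+\mathbb EX_-^2=2\,\mathbb E\big[(\phi_j^2+\phi_k^2)f^2\big]\le4sK^2. \tag{2}$$

Both second moments are thus at most $4sK^2$, and one is at most $2sK^2$. Proposition 1 with $t=1$ gives

$$\operatorname{Prob}(\overline{X_\pm}\le0)\le q^{4s/7}\ \text{ for both signs},\qquad \operatorname{Prob}(\overline{X_\pm}\le0)\le q^{s}\ \text{ for at least one sign}. \tag{3}$$

For $s\le4$ we sharpen the first bound. Let $u=\phi_j\pm\phi_k$ and $X=uf$. Cauchy–Schwarz gives $\mathbb E|X|\le\sqrt{2s}$. Since $f-u$ is a signed sum of $s$ basis functions,

$$X\ge-\tfrac14(f-u)^2\ge-\tfrac14s^2K^2.$$

Hence $Y=X/(sK)^2$ takes values in $[-1/4,\,2/s]$. Bounding $e^{-y}$ by its chords over $[-1/4,0]$ and $[0,2/s]$, we get on this interval

$$e^{-y}\le1-\alpha y+(\beta-\alpha)\frac{|y|-y}{2},\qquad \alpha=\frac s2\big(1-e^{-2/s}\big)<1<\beta=4\big(e^{1/4}-1\big).$$

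Taking expectations gives

$$\mathbb Ee^{-Y}\le1-\frac{\theta_s}{(sK)^2},\qquad \theta_s=\alpha-(\beta-\alpha)\frac{\sqrt{2s}-1}{2},$$

where $\theta_2>0.38$, $\theta_3>0.435$ and $\theta_4>0.467$. By Markov's inequality,

$$\operatorname{Prob}(\overline X\le0)\le(\mathbb Ee^{-Y})^m\le q^{16\theta_s/3}.$$

Altogether, $\operatorname{Prob}(\gamma_{j,k,\sigma}\le0)\le q^{\rho}+q^s$, with $\rho$ as in the table. The last column uses $q\le1/(s+1)$ and proves the lemma.

| $s$ | $\rho$ | upper bound for $2^{s-3}(q^{\rho-2}+q^{s-2})$ |
|---|---|---|
| $2$ | $2$ | $1$ |
| $3$ | $2.3$ | $4^{-0.3}+4^{-1}<0.91$ |
| $4$ | $2.49$ | $2(5^{-0.49}+5^{-2})<0.99$ |
| $\ge5$ | $4s/7$ | $2^{s-3}(6^{2-4s/7}+6^{2-s})<0.88$ |

The last expression decreases with $s$ because $6^{4/7}>2$, so it needs to be evaluated only at $s=5$. $\square$

### 3.2. The Recovery Guarantee for Noiseless Samples

**Theorem 1.** *If $\gamma>0$, then OMP recovers every $\mathbf c$ supported in $S$ from $A\mathbf c$ in at most $s$ iterations.*

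**Proof.** Let $\mathbf z\ne\mathbf 0$ be supported in $S$, and choose $j\in S$ with $|z_j|=\|\mathbf z\|_\infty$. Then $\mathbf z/z_j$ is a convex combination of the sign vectors $\sigma$ on $S$ with $\sigma_j=1$. For $k\notin S$, the function

$$\mathbf w\mapsto\langle A_j,A\mathbf w\rangle-|\langle A_k,A\mathbf w\rangle|$$

is concave and is at least $\gamma$ at each of these vectors. Therefore

$$|\langle A_j,A\mathbf z\rangle|\ge|\langle A_k,A\mathbf z\rangle|+\gamma\|\mathbf z\|_\infty\qquad\text{for all }k\notin S. \tag{4}$$

Suppose that at some stage $T\subseteq S$ and $\mathbf a\ne\mathbf c$. Apply (4) to $\mathbf z=\mathbf c-\mathbf a$, for which $A\mathbf z$ is the residual. The residual is nonzero, and its largest absolute correlation with a column is positive and is attained only in $S$. Its correlations on $T$ vanish, so the next index lies in $S\setminus T$. This can happen at most $s$ times, so $\mathbf a=\mathbf c$ after at most $s$ iterations. $\square$

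**Theorem 2** ([1, Theorem 2]). *Let $\phi_1,\dots,\phi_n$ be real functions bounded by $K$ and orthonormal with respect to a probability measure $\omega$. Let $2\le s<n$ and $p>0$, and fix an $s$-sparse polynomial $g$. If $x_1,\dots,x_m$ are independent with law $\omega$ and*

$$m>\frac83K^2(p+2)s^2\ln n,$$

*then, with probability at least $1-n^{-p}$, OMP reconstructs $g$ from $g(x_1),\dots,g(x_m)$ in at most $s$ iterations.*

**Proof.** Choose a set $S$ of size $s$ containing the support of $\mathbf c$. The hypothesis says that $q<n^{-1-p/2}$, so $q\le1/(s+1)$. By Lemma 1 and a union bound,

$$\operatorname{Prob}(\gamma\le0)\le s(n-s)2^{s-1}\cdot2^{3-s}q^2=4s(n-s)q^2\le n^2q^2<n^{-p}. \tag{5}$$

Theorem 1 completes the proof. $\square$

**Remark 1.** The event $\gamma>0$ serves all polynomials supported in $S$ at once. Moreover, (3) holds for every $m$ and by itself gives

$$\operatorname{Prob}(\gamma\le0)\le s2^sn\exp\Big(-\frac{3m}{28K^2s}\Big).$$

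For a fixed support and failure probability $\delta\in(0,1)$, it therefore suffices that $m\ge\frac{28}3K^2s\ln(s2^sn/\delta)$. This is of order $K^2(s^2+s\ln(n/\delta))$.

We may also sum over all supports, using $\binom ns s2^s\le4n^s$. If $m\ge\frac{28}3K^2s\ln(4n^{s+1}/\delta)$, then with probability at least $1-\delta$, OMP recovers all $s$-sparse polynomials from the same points. This yields the large-$m$ assertion [1, Theorem 1] without its coherence hypothesis.

### 3.3. The Recovery Guarantee and the Error for Noisy Samples

The following is the analogue for $\gamma$ of the noisy recovery results in [3–5].

**Theorem 3.** *In the sampling model of Section 2.1, fix $S$ with $2\le|S|=s<n$, and assume (1) for some $p>0$. With probability at least $1-n^{-p}$, we have $\gamma>0$ and the following holds. Whenever $\mathbf c$ has support exactly $S$, $\|\mathbf e\|_2\le\varepsilon$, and*

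$$\min_{j\in S}|c_j|>\frac{2K\varepsilon}{\gamma},$$

*OMP with matrix $A$, data $A\mathbf c+\mathbf e$ and tolerance $\varepsilon$ stops with $T=S$, and its output satisfies $\|\tilde{\mathbf c}-\mathbf c\|_2\le\varepsilon/\sqrt\gamma$.*

**Proof.** By (5), it suffices to work on the event $\gamma>0$. Suppose $T\subsetneq S$, and let $P$ be the orthogonal projection onto the span of the columns indexed by $T$. The residual is

$$\mathbf r=A\mathbf z+(I-P)\mathbf e,$$

where $\mathbf z$ is supported in $S$ and agrees with $\mathbf c$ on $S\setminus T$. In particular, $\gamma\|\mathbf z\|_\infty>2K\varepsilon$. Every column of $A$ has norm at most $K$, so (4) gives an index $j\in S$ such that, for all $k\notin S$,

$$|\langle A_j,\mathbf r\rangle|>|\langle A_k,A\mathbf z\rangle|+K\varepsilon\ge\max\{|\langle A_k,\mathbf r\rangle|,\,K\varepsilon\}.$$

Hence $\|\mathbf r\|_2>\varepsilon$, and the next index lies in $S\setminus T$.

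Once $T=S$, the residual is $(I-P)\mathbf e$, so OMP stops, and $A(\tilde{\mathbf c}-\mathbf c)=P\mathbf e$. Applying (4) to eigenvectors of the Gram matrix $(\langle A_j,A_l\rangle)_{j,l\in S}$ shows that its eigenvalues are at least $\gamma$. Thus $\gamma\|\tilde{\mathbf c}-\mathbf c\|_2^2\le\|P\mathbf e\|_2^2\le\varepsilon^2$. $\square$

**Remark 2.** The threshold can be made deterministic. By (2) and Proposition 1 with $t=1/2$,

$$\operatorname{Prob}(\gamma\le1/2)\le s2^sn\exp\Big(-\frac{3m}{104K^2s}\Big).$$

So if $m\ge35K^2s\ln(s2^sn/\delta)$, then with probability at least $1-\delta$ the threshold $4K\varepsilon$ suffices and the error is at most $\sqrt2\,\varepsilon$.

## 4. Examples

Neither example is used in the proofs above.

### 4.1. The Constant for $s=2$

Take $n=3$ and $K^2\ge3/2$. Let $(\phi_1,\phi_2,\phi_3)$ take the values

$$K(1,1,-1),\qquad K(\tfrac12,\tfrac12,1),\qquad K(1,-1,0)$$

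with probabilities $\frac1{3K^2}$, $\frac2{3K^2}$ and $\frac1{2K^2}$, and vanish otherwise. This system is orthonormal. Let $g=\phi_1+\phi_2$, and let $N_1,N_2$ count the samples of the first two kinds.

The correlations of the data with the columns of $\Phi$ are $K^2(2N_1+N_2/2)$ for indices 1 and 2, and $K^2(N_2-2N_1)$ for index 3. So the first choice is wrong whenever $N_2>8N_1$. By Cramér's theorem,

$$\lim_{m\to\infty}\operatorname{Prob}(N_2>8N_1)^{1/m}=1-\frac{\kappa}{K^2},\qquad \kappa=1-\min_{t\ge0}\Big(\tfrac13e^{-8t}+\tfrac23e^{t}\Big)=1-\tfrac34\,4^{1/9}.$$

Letting $p\to\infty$ and then $K\to\infty$ shows that any constant replacing $8/3$ in Theorem 2 must be at least $1/(4\kappa)>1.99$. This is why Lemma 1 needs an accurate estimate for small $s$.

### 4.2. The Noisy Statement of [1]

Theorem 4 of [1] runs OMP with the columns $A_j/\|A_j\|_2$ on the data $A\mathbf c+\mathbf e$. Under (1) and the condition

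$$|c_j|\ge\frac{2\varepsilon}{(1-s\mu)(1-(s-1)\mu)}\qquad\text{on the support of }\mathbf c,$$

it asserts support recovery and an error of at most $C\varepsilon$, with probability at least $1-n^{-p}$.

Fix $n\ge3$, $s=2$ and $p=1$. On $[0,1)$ with Lebesgue measure, take $\phi_j=\sqrt n\,\mathbf 1_{[(j-1)/n,\,j/n)}$. The columns are orthogonal, and they are all nonzero with probability tending to one as $m\to\infty$. In that case $\mu=0$.

If $\varepsilon=0$, the output has entries $c_j\|A_j\|_2$. For $\mathbf c\neq\mathbf 0$ it differs from $\mathbf c$ with probability tending to one, contrary to the error bound.

If the noise may depend on the sampling points, the support assertion fails too. Let $\varepsilon>0$, $\mathbf c=(2\varepsilon,2\varepsilon,0,\dots,0)$ and $\mathbf e=-\varepsilon A_1/\|A_1\|_2$. By the central limit theorem, the event that $\frac12<\|A_1\|_2\le1$ and $\|A_2\|_2>\frac12$ has probability tending to $\frac12>n^{-1}$. On this event OMP selects index 2 and then stops, since the residual has norm $(2\|A_1\|_2-1)\varepsilon\le\varepsilon$.

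## 5. Conclusions

For a fixed $s$-sparse polynomial with $2\le s<n$ and noiseless independent samples, the guarantee (1) follows from concavity on a face of the cube and one scalar tail lemma. The argument keeps the constant $8/3$ and involves no passage to a limit. The same margin controls support recovery and the coefficient error under bounded noise. The best constant in Theorem 2 lies between $1.99$ and $8/3$. We have not determined whether (1) also suffices for all supports simultaneously.
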